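# When Can a Sample Be Beaten? The Critical Length of Unanticipated Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*— A threshold sample of flow records can be aggregated afterwards under any classification of its keys. This paper asks how complicated the later classifications must be before no other kind of summary can do better. Take $d$-bit keys, $m$ classes, and tasks that tolerate a fixed small perturbation of the class shares. We show that the critical description length of a classification is $m$ bits, up to a factor $O(d^2)$ either way.**

**Above this length, sampling is optimal for all such tasks. Any $B$-bit summary that serves an explicit family of classifications with $O(md^2)$-bit descriptions can be replaced by a size-weighted sample, at a small additive cost in error probability. When keys are long, the sample occupies $(1+\varepsilon)B+O(d)$ bits. Below this length, sampling can lose exponentially. For large $m/d^2$, take any family of at most $2^{m/(Cd^2)}$ classifications, one of which uses every class. Then some non-explicit yes/no task has a summary of $O(d\log m)$ bits, while sampling without regard to keys needs $\Omega(m/(d^2\log d))$ records. Finally, for unbiased subset sums with long keys, threshold sampling is asymptotically optimal among all summaries on every list of flow sizes, even if the subsets are defined by a single parity check.**

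***Index Terms*— Communication Complexity, Estimation, Flows, Pseudorandomness, Sampling, Sketching**

## I. Introduction

A *table* is a list of flows $i=1,\dots,n$, with distinct keys $c_i\in K=\{0,1\}^d$ and positive integer sizes $x_i$. Write $X(C)=\sum_{i:c_i\in C}x_i$ and $X=X(K)$. The table is reduced to a short summary and then discarded. Later, an analyst chooses a *classification* $g:K\to[m]$ and asks a question about the *class mix*, the probability vector with entries $X(g^{-1}(j))/X$.

A sample of the flows supports every classification. Is it the best use of the available space, and how does the answer depend on the classifications that the analyst can write down?

### A. Motivation

*1) Sampling and sketching:* Duffield, Lund and Thorup [3] introduced threshold sampling, which retains a flow of size $x$ with probability $p_z(x)=\min\{1,x/z\}$. They proved it optimal among independent sampling schemes for a cost that combines variance and sample volume. Their reason for preferring samples to specialized sketches was flexibility: a sketch needs its query in advance, and a sample does not. That argument does not exclude some other summary that is equally flexible and much smaller.

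*2) Queries are short:* Lower bounds against all summaries and for all questions can be obtained from the lifting theorems of communication complexity [6]. Their hard classifications are random lookup tables far larger than the data being summarized. An analyst's classification is instead a short program, and a summary could be built to exploit this. So we need to know at what program length the possibility disappears.

### B. Contribution

*1) The critical length:* We show that the relevant length is governed by the number of classes. Logarithms are to base 2. A *draw* is a key chosen with probability proportional to its size, and different draws are independent.

Theorem 1 and Corollary 1 give the positive side. Fix $\varepsilon>0$ and a positive tolerance on the class mix. Suppose a $B$-bit summary solves some task, with that tolerance, for an explicit family of classifications of length $O(md^2)$. Then
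$$
\left\lceil \frac{B}{(1-\varepsilon)\,(d-\log B-3\log m-O(1))}\right\rceil
$$
draws solve the task with error probability larger by at most $3\varepsilon$, provided the second factor in the denominator is at least 2. The draws can be extracted from a threshold sample. For long keys, that factor is asymptotically the cost of storing one draw. With two classes the hard queries have $O(d^2)$ bits, however large the summary is.

Theorem 2 gives the negative side. Take any family of at most $2^\ell$ classifications, one of them onto, with $40\le\ell\le m/(10^{10}d^2)$. There is a task, of fixed tolerance, for which one annotated key of $O(d\log m)$ bits suffices. Sampling without regard to keys needs $\Omega(\ell/\log d)$ records for the same task. The task is obtained by a random construction, and its encoder is not claimed to be efficient.

Together these give an abrupt transition (Corollary 2). For $m=2^{\lfloor d/5\rfloor}$, the optimal summary size for a single task rises from $O(d^2)$ to $2^{\Omega(d)}$ bits as the permitted program length rises from $m/(Cd^2)$ to $Cmd^2$.

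*2) Outline:* Section II defines summaries and tasks, and relates draws to threshold samples. Section III proves the positive result. Its main device is a pilot sample, which makes the hard classification so weakly dependent on the table that a short pseudorandom seed can generate it. Section IV constructs the summary that beats sampling. Section V returns to the variance criterion of [3] and treats each list of sizes separately. Related work is discussed in Section VI, and Section VII concludes.

## II. Summaries, Tasks and Samples

### A. Summaries and tasks

A *$B$-bit summary* consists of an encoder and a decoder that share a random string $\omega$, independent of the input. The encoder maps a table and $\omega$ to a message $M\in\{0,1\}^B$. The decoder maps $(M,g,\omega)$ to an answer. Neither has any computational restriction, and the encoder sees the whole table. Our lower bounds therefore cover streaming and distributed encoders too.

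A *task* specifies a set $\mathcal Q$ of probability vectors on $[m]$ and, for each $q\in\mathcal Q$, a set of acceptable answers. Estimation, testing and selection problems all have this form. Let $\mathsf{TV}$ denote total variation distance.

A summary *solves the task over a family $\mathcal G$ of classifications, with tolerance $\eta$ and error $\beta$,* if the following holds. For every table, every $g\in\mathcal G$, and every $q\in\mathcal Q$ within $\mathsf{TV}$ distance $\eta$ of the class mix, the answer is acceptable for $q$ with probability at least $1-\beta$. The summary may be designed for the particular task and family.

We say that *$k$ draws solve the task with error $\beta$* if some randomized rule, given $k$ independent classes with law $q$, gives an acceptable answer with probability at least $1-\beta$ for every $q\in\mathcal Q$. Such a rule works for every table and every classification whose mix lies in $\mathcal Q$.

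### B. From threshold samples to draws

*Lemma 1:* From a threshold sample with threshold $z$, with the original sizes recorded, one can generate a Poisson number of draws with mean $X/z$. The expected volume of the threshold sample is at most $X/z$.

*Proof:* We have $1-e^{-x/z}\le p_z(x)\le x/z$. Retain each sampled flow of size $x$ with probability $(1-e^{-x/z})/p_z(x)$. Give it a Poisson multiplicity of mean $x/z$, conditioned to be positive. All other flows get multiplicity zero. The multiplicities are then independent Poisson variables with means $x_i/z$. Listing the copies in random order gives the draws. ∎

Thus a threshold sample of expected volume at most $k+k^{2/3}$ supplies $k$ draws with probability tending to 1. For $k\le 2^d$, the multiset of $k$ draws can be stored in
$$
\left\lceil\log\binom{2^d+k-1}{k}\right\rceil\le k(d-\log k+3)+1 \tag{1}
$$
bits.

## III. Optimality of Sampling Above the Critical Length

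We shall run an arbitrary encoder on an artificial table with random keys. Its message exposes a few keys and leaves the others uncertain. We then manufacture a classification, using real draws to decide the classes of the exposed keys, and pass it to the decoder. The work lies in showing that the decoder cannot notice that the other flows have the wrong class mix, although the classification has a short description.

### A. Hash classifications

Let $\mathbb F$ be the field with $2^s$ elements. A *seed* is a tuple $(u,a_1,b_1,\dots,a_d,b_d)\in\mathbb F^{2d+1}$. To hash a key, start from $v=u$ and scan the bits of the key from the most significant one, replacing $v$ by $a_iv+b_i$ whenever the $i$th bit is 1. Read the result as a number $h(c)\in[0,1)$ with $s$ binary digits.

This is Nisan's generator, and we use the following theorem [12]. There is an absolute constant $C_0$ with this property. If $s\ge C_0(d+w+\log(1/\gamma))$, then any read-once branching program of width at most $2^w$ that reads the $2^d$ values $h(c)$ in key order has acceptance probability, under a uniform seed, within $\gamma$ of its acceptance probability under independent uniform values.

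Let $r$ be a probability vector on $[m]$ proportional to $m$ positive integers, each at most $2^d$. Cut $[0,1)$ into consecutive intervals of lengths $r_1,\dots,r_m$, and let $g(c)$ be the index of the interval containing $h(c)$. Let $\mathcal H_s$ be the family of all such classifications. Each has a description of $O(ds+md)$ bits and can be evaluated in time polynomial in that length.

Write $\mu_r$ for the law of $g$ under a uniform seed. Write $\mu_r^0$ for the ideal law, under which all keys receive independent classes with law $r$. The *histogram* of a set of keys is its vector of class counts.

*Lemma 2:* There is an absolute constant $C_1$ such that the following holds for $n<2^d$, $0<\gamma<1$ and $s\ge C_1(md+\log(1/\gamma))$. For any three sets of at most $n$ keys each, the joint laws of their histograms under $\mu_r$ and $\mu_r^0$ are within $\mathsf{TV}$ distance $\gamma$.

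*Proof:* Any event concerning the three histograms is decided by a branching program of width $(n+1)^{3m}\le 2^{3md}$. Replacing the hash values by independent uniform ones therefore changes its probability by at most $\gamma/2$. The class of a uniform $s$-digit value has law within $m2^{-s}$ of $r$. This contributes at most a further $3nm2^{-s}\le\gamma/2$. ∎

### B. Exposed flows

Fix $n$ disjoint blocks of $G=\lfloor 2^d/n\rfloor$ keys. Let $\Omega$ be the set of vectors $c=(c_1,\dots,c_n)$ with $c_i$ in block $i$. The next lemma is the density-restoring partition of [5], [6], in the form that we need.

*Lemma 3:* Let $M:\Omega\to\{0,1\}^B$ and $1/G<\rho<1$. Then $\Omega$ can be partitioned into cells, each equipped with a set $S\subseteq[n]$ of *exposed* flows, such that:

(i) $M$ and $c_S$ are constant on each cell.

(ii) If $c$ is uniform on a cell and $J\cap S=\emptyset$, then $\mathsf P[c_J=v]\le\rho^{|J|}$ for every $v$.

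(iii) The cells with $|S|\ge t$ cover at most a fraction $2^B(G\rho)^{-t}$ of $\Omega$.

*Proof:* Treat the preimage of each message separately, and let $R$ be the part of it not yet assigned to a cell. Choose a maximal $S$ for which some value $v$ of $c_S$ occurs in at least a fraction $\rho^{|S|}$ of $R$. Such a set exists because the empty set qualifies. Make $\{c\in R:c_S=v\}$ a cell, and repeat. This gives (i), and maximality gives (ii).

The new cell has at least $\rho^{|S|}|R|$ elements and at most $G^{n-|S|}$. Hence $|R|\le G^n(G\rho)^{-|S|}$. Apply this at the first step with $|S|\ge t$, when $R$ still contains every such cell for that message. Summing over messages gives (iii). ∎

### C. The pilot sample

The keys absent from the table also need classes. We give them a law $r$ estimated from a few draws. Let $P_1,\dots,P_m$ be the class counts of $k_0$ independent observations from $q$, and put
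$$
r_j=\frac{P_j+1}{k_0+m},\qquad \chi^2=\sum_j\frac{q_j^2}{r_j}-1\ \ge 0. \tag{2}
$$
For $q_j>0$, the binomial law gives $\mathsf E[1/(P_j+1)]\le 1/((k_0+1)q_j)$. Consequently
$$
\mathsf E\chi^2\le\frac{m-1}{k_0+1}. \tag{3}
$$

The pilot serves two purposes. It reduces what the decoder can learn from the unexposed flows. It also makes a class mix near $q$ sufficiently likely under $\mu_r$ that a short seed can realize it.

### D. The simulation theorem

*Theorem 1:* There is an absolute constant $C_2$ with the following property. Let $m\ge2$, $1\le k\le n$ and $0<\varepsilon\le1/2$. Put
$$
\lambda=d-\log\frac{n^2m}{k}-5\log\frac5\varepsilon ,
$$
and suppose that
$$
1\le B\le(1-\varepsilon)k\lambda,\qquad s\ge C_2\Big(md+n\log\Big(1+\frac{5m}{\varepsilon^2k}\Big)\Big). \tag{4}
$$
For each probability vector $q$ on $[m]$ there is a distribution $\nu_q$ on pairs, each consisting of a table of $n$ unit flows and a classification in $\mathcal H_s$, such that:

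(i) Under $\nu_q$, the law of the class counts is within $\mathsf{TV}$ distance $\varepsilon$ of the multinomial law with parameters $(n,q)$.

(ii) For every $B$-bit summary there is a randomized rule, not depending on $q$, with this property. Given $k$ independent classes with law $q$, its output law is within $\mathsf{TV}$ distance $\varepsilon$ of the law of the summary's answer on an input from $\nu_q$.

*Proof:* Set $\delta=\varepsilon/5$, $k_0=\lfloor\varepsilon k\rfloor$, $k_1=k-k_0$, and
$$
\Delta=\frac{m}{\delta\varepsilon k},\qquad \rho=\frac{\delta^2}{n\Delta},\qquad \tau=\frac{\delta^4}{4(n+1)^m(1+\Delta)^n}.
$$
Since $\lambda>0$, we have $2n<2^d$ and
$$
G\rho\ge\frac{2^d}{2n}\cdot\frac{5\delta^4k}{nm}\ge\frac{2^\lambda}{\delta}. \tag{5}
$$
Also $(1+\Delta)^n\ge1+k\Delta\ge1/\delta$. Hence (4), with $C_2$ large enough, lets us use Lemma 2 with $\gamma=\tau^5$.

*The distribution $\nu_q$.* Independently choose a pilot of $k_0$ observations from $q$, a multinomial vector $N$ with parameters $(n,q)$, and a uniform $c\in\Omega$. Define $r$ by (2). The table has unit flows at $c_1,\dots,c_n$. Draw $g$ from $\mu_r$ conditioned on these keys having histogram $N$. If that event is impossible, take any $g\in\mathcal H_s$.

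*The rule.* Use the first $k_0$ observations as the pilot. Choose $\omega$ and a uniform $c\in\Omega$, and run the encoder to obtain $M$. Apply Lemma 3 to the encoder with this $\omega$, and let $S$ be the exposed set of the cell containing $c$. If $|S|\le k_1$, form the histogram of the next $|S|$ observations. Draw $g$ from $\mu_r$ conditioned on $c_S$ having that histogram, and return the decoder's answer for $(M,g,\omega)$. If $|S|>k_1$ or the conditioning is impossible, return anything.

The triple consisting of $r$, $\omega$ and the cell has the same law in both experiments. By (3), $\chi^2>\Delta$ with probability at most $\delta$. By Lemma 3(iii), (5) and $B\le k_1\lambda$, we have $|S|>k_1$ with probability at most $2^B(G\rho)^{-k_1-1}\le\delta$. Fix a triple for which neither event occurs, and call its cell $\Gamma$. The message is now fixed. So for (ii) it suffices to show that the two conditional laws of $g$ are within $3\delta$.

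*Typical histograms.* For a histogram $V$ with total $t\le n$, let $P_q(V)$ and $P_r(V)$ be its multinomial probabilities. Let $f_j=q_j/r_j$ and $f^V=\prod_jf_j^{V_j}$, so that $P_q(V)=f^VP_r(V)$. Call $V$ *typical* if $P_r(V)\ge\tau$. In that case $f^V\le1/\tau$.

Suppose $V$ has law $P_q$. There are at most $(n+1)^m$ histograms, so $P_q(V)<\frac12\delta^2(n+1)^{-m}$ with probability at most $\delta^2/2$. Also $\mathsf Ef^V=(1+\chi^2)^t$, so $f^V>2(1+\Delta)^n/\delta^2$ with probability at most $\delta^2/2$. Therefore
$$
P_q[V\text{ is typical}]\ge1-\delta^2. \tag{6}
$$
By Lemma 2, a typical $N$ has $\mu_r$-probability at least $\tau-\gamma>0$, for every $c$. The conditioning in $\nu_q$ is thus impossible with probability at most $\delta+\delta^2$. This proves (i).

*A common part of the two laws.* Let $H$ be the histogram of the exposed keys under $g$. For $c\in\Gamma$, let $V_c$ be the histogram of its other keys. Define the following functions of $g$:
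$$
Y=f^H\,\mathbf 1[H\text{ typical}],\qquad Z_c=f^{V_c}\,\mathbf 1[V_c\text{ typical}],\qquad Z=\frac1{|\Gamma|}\sum_{c\in\Gamma}Z_c .
$$
If $H$ and $V_c$ are typical, then $P_r(H+V_c)\ge P_r(H)P_r(V_c)\ge\tau^2$. By Lemma 2, the $\mu_r$-probability that the keys of $c$ have this total histogram is at most $(1+\tau^3)P_r(H+V_c)$. So, given $c$, the distribution $\nu_q$ assigns $g$ probability at least $\mu_r(g)YZ_c/(1+\tau^3)$. Averaging over $c\in\Gamma$ gives the lower bound $\mu_r(g)YZ/(1+\tau^3)$.

In the same way, the rule assigns $g$ probability at least $\mu_r(g)Y/(1+\tau^3)$. The two laws therefore have common mass at least
$$
\frac{\mathsf E_{\mu_r}[Y\min\{1,Z\}]}{1+\tau^3}\ \ge\ \frac{\mathsf E_{\mu_r}\Phi}{1+\tau^3},\qquad\text{where}\quad \Phi=Y\Big(1-\delta-\frac{(Z-1)^2}{4\delta}\Big). \tag{7}
$$
Here we used $|Z-1|\le\delta+(Z-1)^2/(4\delta)$.

*Removing the generator.* The function $\Phi$ is the average, over independent uniform $c,c'\in\Gamma$, of
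$$
Y\Big(1-\delta-\frac{(Z_c-1)(Z_{c'}-1)}{4\delta}\Big).
$$
Each such term depends on only three histograms and has absolute value at most $\tau^{-4}$. Lemma 2 gives
$$
\mathsf E_{\mu_r}\Phi\ge\mathsf E_{\mu_r^0}\Phi-2\tau. \tag{8}
$$
This step is why the generator need not fool the decoder itself.

*The ideal law.* Under $\mu_r^0$, the variables $Y$ and $Z$ depend on different blocks and are independent. By (6), both have mean at least $1-\delta^2$.

For the second moment of $Z$, drop the indicators. An unexposed flow $i$ contributes to $\mathsf E[f^{V_c}f^{V_{c'}}]$ a factor $1+\chi^2$ if $c_i=c_i'$, and a factor 1 otherwise. Expanding the product and using Lemma 3(ii),
$$
\mathsf EZ^2\le\sum_{J\subseteq[n]\setminus S}\chi^{2|J|}\,\mathsf P[c_J=c'_J]\le(1+\rho\Delta)^n\le e^{\delta^2}\le1+2\delta^2 .
$$
Hence $\mathsf E(Z-1)^2\le4\delta^2$, and $\mathsf E_{\mu_r^0}\Phi\ge(1-\delta^2)(1-2\delta)$. By (7) and (8), the common mass is at least $1-2\delta-\delta^2-2\tau-\tau^3\ge1-3\delta$, as required. ∎

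### E. Consequences for tasks

*Corollary 1:* Fix $\varepsilon,\eta\in(0,1/2]$. There is a constant $C=C(\varepsilon,\eta)$ such that the following holds for all $m\ge2$, with $s=\lceil Cmd\rceil$. Suppose a summary of $B\ge1$ bits solves a task over $\mathcal H_s$ with tolerance $\eta$ and error $\beta$, and that
$$
\lambda'=d-\log B-3\log m-C\ \ge\ 2 .
$$
Then $k=\lceil B/((1-\varepsilon)\lambda')\rceil$ draws solve the task with error $\beta+3\varepsilon$.

*Proof:* Take $n=\max\{k,\lceil m/(\varepsilon\eta^2)\rceil\}$. Since $k\le B$, we have $n^2m/k=O(Bm^3)$. So $\lambda\ge\lambda'$ when $C$ is large enough. The term $n\log(1+5m/(\varepsilon^2k))$ is $O(m)$ if $n=k$. Otherwise it is $O(m\log m)=O(md)$. Thus (4) holds.

A multinomial vector $N$ satisfies $\mathsf E\,\mathsf{TV}(N/n,q)^2\le m/(4n)$. By Theorem 1(i) and Markov's inequality, the class mix under $\nu_q$ is within $\eta$ of $q$ with probability at least $1-2\varepsilon$. For $q\in\mathcal Q$, the summary's answer is therefore acceptable with probability at least $1-\beta-2\varepsilon$. Now apply Theorem 1(ii). ∎

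The classifications in Corollary 1 have length $O(md^2)$. If $\log m=o(d-\log B)$, then by (1) the draws occupy at most $(1+o(1))B/(1-\varepsilon)+O(d)$ bits.

Theorem 1 also allows the tolerance to shrink with the accuracy. Consider estimating $X(C)$ to within $\alpha X$, with fixed error probability $\beta\in(0,1)$, as $\alpha\to0$ and $\alpha^22^d\to\infty$. Let $\zeta$ be the upper $\beta/2$ quantile of the standard normal law. The number of draws needed is $(1+o(1))\zeta^2/(4\alpha^2)$, by the normal approximation and the local asymptotic minimax theorem [15, Ch. 8].

Apply the preceding proof to the task of accuracy $(1+\varepsilon)\alpha$, with $m=2$, $\eta=\varepsilon\alpha$ and $k=\Theta(\alpha^{-2})$. Then $n=O(k)$, $s=O(d)$ and $\lambda=\log(\alpha^22^d)-O(1)$. Letting $\varepsilon$ decrease and comparing with (1), the optimal size among all summaries is
$$
(1+o(1))\,\frac{\zeta^2}{4\alpha^2}\,\log(\alpha^22^d)\ \text{ bits}.
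$$
Any fixed fraction less than 1 of this size is already needed for subsets with $O(d^2)$-bit descriptions.

## IV. Beating Sampling Below the Critical Length

One might hope that a better generator would remove the factor $m$ from the description length in Corollary 1. We now show that no choice of classifications can do so.

*Theorem 2:* Let $\ell\ge40$ be an integer and let $m\ge10^{10}\ell d^2$. Let $\mathcal G$ be any family of at most $2^\ell$ classifications $K\to[m]$, at least one of which is onto. Then there is a task with answers in $\{0,1\}$ such that:

(i) A summary of $d+100d(\lceil\log m\rceil+2)$ bits solves it over $\mathcal G$ with tolerance $0.01$ and error $0.07$.

(ii) Let $k=\lfloor\ell/(2\log(10^4d))\rfloor$. Consider any procedure that sees only the classification and either $k$ draws or at most $k$ flows selected without regard to their keys. Its error over $\mathcal G$ is at least $0.49$, even with tolerance zero.

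We construct the task first and then prove the theorem.

### A. A library of traffic profiles

Put
$$
T=100d,\qquad L=100\ell,\qquad \sigma=10^4d,\qquad w=10^6\ell d .
$$
Identify $w\sigma\le m$ of the classes with the pairs in $[w]\times[\sigma]$. We call the two coordinates the *position* and the *symbol*.

A *library* consists of words $y_a\in[\sigma]^w$, indexed by $a\in[2^\ell]$. Half of the indices have label $b(a)=0$ and half have $b(a)=1$. Word $a$ determines the set of classes $A_a=\{(j,y_a(j)):j\in[w]\}$. Its *profile* $q_a$ is the uniform distribution on $A_a$. The task is to output $b(a)$ when the mix is $q_a$.

A *token* is a pair $(a,v)$ consisting of an index and a class. It is *valid* if $v\in A_a$.

*Lemma 4:* There is a library with the following properties.

(a) For any $T$ pairs $(g_i,a_i)\in\mathcal G\times[2^\ell]$ and any $L$ keys $c_u$, fewer than $LT/100$ distinct valid tokens have the form $(a_i,g_i(c_u))$.

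(b) For $a\ne a'$, we have $q_a(A_{a'})\le2/\sigma$.

(c) Choose $a$ uniformly, and independently choose a uniform set $J$ of $k$ positions. Every guess of $b(a)$ based on $J$ and the symbols of $y_a$ on $J$ errs with probability at least $0.49$.

*Proof:* Choose all symbols independently and uniformly.

For (a), put $D=LT/100=100\ell d$. There are at most $2^{2\ell T+dL}=2^{3D}$ choices of the pairs and keys. Each choice determines at most $LT$ tokens, independently of the library. There are at most $(100e)^D$ ways to select $D$ distinct tokens among them. The selected tokens either cannot all be valid, or they prescribe $D$ different symbols of the library. So they are all valid with probability at most $\sigma^{-D}$. Hence (a) fails with probability at most $(800e/\sigma)^D<4^{-D}$.

For (b), the number of positions at which two words agree is binomial with mean $w/\sigma=100\ell$. By Chernoff's bound, it exceeds twice its mean with probability at most $e^{-100\ell/3}$. There are fewer than $4^\ell$ pairs of words.

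For (c), fix $J$. The empirical law of the $2^{\ell-1}$ words of either label, restricted to $J$, has expected $\mathsf{TV}$ distance at most $\frac12(\sigma^k/2^{\ell-1})^{1/2}$ from the uniform law. Since $\sigma^k\le2^{\ell/2}$, the expected distance between the two empirical laws is at most $2^{1/2-\ell/4}<0.002$. With probability at least $0.9$, its average over $J$ is at most $0.02$. This implies (c).

The three failure probabilities sum to less than 1. ∎

### B. An annotated sample

A single table may match library profiles under a great many classifications. Property (a) forces these matches to overlap: on a typical key, they produce few different tokens. The encoder can therefore attach the answers to one sampled key.

*Proof of Theorem 2:* (i) Fix a table. Call $(g,a)\in\mathcal G\times[2^\ell]$ a *match* if the class mix under $g$ is within $0.01$ of $q_a$. If there are no matches, any message will do.

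Given $T$ matches $(g_i,a_i)$, which we call *anchors*, the encoder proceeds as follows.

1. Take one draw $c$ from the table, and store it.
2. For each $i$, store one bit saying whether the token $(a_i,g_i(c))$ is valid. If it is, store the entry $(g_i(c),b(a_i))$.

The decoder computes $g(c)$ and returns the label of the first entry with that class. If there is no such entry, it returns 0. The message fits in the stated number of bits.

For a match $(g,a)$, the answer is $b(a)$ unless one of the following events occurs.

- $E_1$: the token $(a,g(c))$ is invalid.
- $E_2$: $g(c)\in A_{a_i}$ for some anchor with $a_i\ne a$.
- $E_3$: the token $(a,g(c))$ is valid but differs from every $(a_i,g_i(c))$.

The law of $g(c)$ is within $0.01$ of $q_a$. Hence $\mathsf P[E_1]\le0.01$. By (b), $\mathsf P[E_2]\le0.01+2T/\sigma=0.03$. It remains to find a distribution of the anchors under which $\mathsf P[E_3]\le0.03$ for every match.

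There are finitely many matches. By the minimax theorem, it suffices to achieve this bound when the match is random with an arbitrary known law $\pi$. We take the anchors to be independent with law $\pi$.

Let $(g_1,a_1),(g_2,a_2),\dots$ be independent with law $\pi$, and let $c$ be an independent draw. Let $\phi_i$ be the probability that $(a_i,g_i(c))$ is valid and differs from all $(a_j,g_j(c))$ with $j<i$. By exchangeability, $\phi_i$ is nonincreasing. The probability that we must bound is $\phi_{T+1}$.

Take $L$ independent draws $c_1,\dots,c_L$. Call $(u,i)\in[L]\times[T]$ *new* if both of the following hold:

- The token $(a_i,g_i(c_u))$ is valid and differs from $(a_j,g_j(c_u))$ for all $j<i$.
- The class $g_i(c_u)$ differs from $g_j(c_v)$ for all $v\ne u$ and all $j\le T$.

The first condition has probability $\phi_i$. Given the matches and the other draws, the second condition excludes at most $LT$ classes. It therefore fails with probability at most $0.01+LT/w=0.02$. The expected number of new pairs is thus at least $LT(\phi_{T+1}-0.02)$.

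Different new pairs carry different valid tokens. By (a), there are always fewer than $0.01\,LT$ of them. Hence $\phi_{T+1}\le0.03$, and the total error is at most $0.07$. The resulting distribution of anchors is determined by the table, the family and the library, so the encoder does not need the analyst's query.

(ii) Let $g\in\mathcal G$ be onto, and fix one key in each of its classes. Choose $a$ uniformly. Form a table of $w$ unit flows, in random order, at the keys that represent $A_a$. Its mix is exactly $q_a$. Either kind of sample can be generated from a uniform set of $k$ positions and the symbols of $y_a$ at those positions. Property (c) completes the proof. ∎

### C. The transition

Fix a universal programming language whose programs receive $d$, $m$ and a key. Let $\mathcal P_\ell$ be the family of classifications computed by programs of fewer than $\ell$ bits.

*Corollary 2:* There is a constant $C$ such that, for all large $d$ and $m=2^{\lfloor d/5\rfloor}$, one yes/no task has both of the following properties, with tolerance $0.01$ and error $0.07$.

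(i) Over $\mathcal P_{m/(Cd^2)}$, it is solved by a summary of $O(d^2)$ bits.

(ii) Over $\mathcal P_{Cmd^2}$, every summary that solves it has $\Omega(m/(d\log d))$ bits.

*Proof:* Apply Theorem 2 to $\mathcal P_\ell$ with $\ell=\lfloor m/(10^{10}d^2)\rfloor$. This family has fewer than $2^\ell$ members and contains the onto map $c\mapsto c\bmod m$. That gives (i).

For (ii), we may assume $B\le m$. Apply Corollary 1 with $\varepsilon=0.1$ and $\eta=0.01$. Its family $\mathcal H_s$ lies in $\mathcal P_{Cmd^2}$ for large $C$, and $\lambda'\ge d/6$ for large $d$. So $\lceil B/(0.9\lambda')\rceil$ draws solve the task with error $0.37$. By Theorem 2(ii), this number exceeds $k=\Omega(m/(d^2\log d))$. Hence $B>0.9\,k\lambda'$. ∎

## V. Volume and Variance for Given Flow Sizes

The hard tables of Section III have equal flows, whereas threshold sampling was designed for very unequal ones. For unbiased estimation of subset sums we can treat each list of sizes separately, and queries of $d+1$ bits suffice.

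A *parity set* is a set $C_{v,b}=\{c:\langle v,c\rangle=b \pmod 2\}$, where $v\in\{0,1\}^d$ and $b\in\{0,1\}$. Let $V_z=\sum_ix_i(z-x_i)^+$ be the total variance of threshold sampling.

*Theorem 3:* Fix sizes $x_1,\dots,x_n$, with $G=\lfloor2^d/n\rfloor\ge3$. Suppose a $B$-bit summary gives an unbiased estimate $\widehat X(C)$ for every parity set $C$ and every table with these sizes. Let $z>0$ satisfy
$$
\sum_ip_z(x_i)\ \ge\ \frac{B}{\log(G/e)} .
$$
Then, for some assignment of keys, the average of $\mathsf{Var}\,\widehat X(C_{v,b})$ over $(v,b)$ is at least $V_z/4$.

*Proof:* We may assume that all variances are finite. Regard the table as a vector $t\in\mathbb R^K$. The functions $\varphi_c(v,b)=(-1)^{\langle v,c\rangle+b}$ are orthonormal and have mean zero, and
$$
X(C_{v,b})=\tfrac12X+\tfrac12\sum_ct(c)\varphi_c(v,b).
$$
Define $\widehat t(c)=2\,\mathsf E_{v,b}[\widehat X(C_{v,b})\varphi_c(v,b)]$. This vector is a function of $(M,\omega)$ and is unbiased for $t$. By Bessel's inequality, $\mathsf E\|\widehat t-t\|^2$ is at most four times the average variance.

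Choose the keys uniformly from the set $\Omega$ of Section III-B. Let $t_i$ and $\widehat t_i$ be the restrictions to block $i$. Let $\pi_i$ be the conditional law of $c_i$ given $(M,\omega)$, and let $u$ be the uniform law on the block. Put
$$
p_i=\frac{\mathsf E\|\pi_i-u\|^2}{(1-1/G)^2}.
$$
Unbiasedness gives $\mathsf E\langle\widehat t_i,\pi_i-u\rangle=x_i(1-1/G)$. By the Cauchy–Schwarz inequality, $p_i>0$ and $\mathsf E\|\widehat t_i\|^2\ge x_i^2/p_i$. Writing $\bar p_i=\min\{1,p_i\}$, we obtain
$$
\mathsf E\|\widehat t_i-t_i\|^2\ge x_i^2(1/\bar p_i-1). \tag{9}
$$

For $0\le y\le1$ and $y_0=1/G$, Taylor's formula gives
$$
y\ln\frac y{y_0}-y+y_0=(y-y_0)^2\int_0^1\frac{(1-\theta)\,d\theta}{y_0+\theta(y-y_0)} .
$$
The integral decreases with $y$, and at $y=1$ it is at least $\ln(G/e)/(1-1/G)^2$. Sum over the entries $y$ of $\pi_i$ and take expectations. This shows that the mutual information $I(c_i;M,\omega)$ is at least $p_i\log(G/e)$ bits. The keys are independent of each other and of $\omega$, so these informations sum to at most $B$. Hence $\sum_i\bar p_i\le\sum_ip_z(x_i)$.

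Finally, $p\mapsto x^2(1/p-1)+z^2p$ is minimized on $(0,1]$ at $p_z(x)$ [3, Theorem 1]. Therefore
$$
\sum_ix_i^2(1/\bar p_i-1)\ge V_z+z^2\sum_i\big(p_z(x_i)-\bar p_i\big)\ge V_z .
$$
Together with (9), this proves the bound on average over the keys, and hence for some assignment. ∎

The variance $V_z/4$ is attained for every subset $C$ by a threshold sample together with the total $X$. The estimator is $\frac12X+\frac12\sum\pm\max\{x_i,z\}$, summed over the sampled flows, with the plus sign for keys in $C$. Each record costs at most $d+\lceil\log X\rceil$ bits. So the expected storage matches Theorem 3 asymptotically when $\log X=o(d)$. For 104-bit keys and $10^8$ flows, the theorem charges every unbiased summary more than 75 bits per equivalent record.

## VI. Related Work

*1) Optimality among samples:* Threshold sampling [3] was followed by priority sampling [4], whose near-optimality was proved by Szegedy [13]. Schemes with optimal average subset variance were given by Szegedy and Thorup [14] and by Cohen et al. [1]. These results compare one sample with another. The competitors in Theorems 1 and 3 are arbitrary bit strings.

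*2) Lower bounds for particular queries:* Liberty, Mitzenmacher, Thaler and Ullman [9] showed that row sampling is an essentially optimal sketch for itemset frequencies in many parameter ranges. Cormode, Dickens and Woodruff [2] studied frequency statistics of columns selected after the summary is built. Gopalan et al. [7] proved a one-way lower bound of order $d\log(1/\beta)/\alpha^2$ for estimating the mass of a parity set. The order of magnitude in the example of Section III-E is thus known for long keys, and the example adds the leading constant. Each of these works treats specific statistics.

*3) Lifting theorems:* Göös, Pitassi and Watson [6] simulate randomized protocols, including interactive ones, by decision trees. Mande, Sanyal and Sherif [10] study one-way lifting. For two classes and unrestricted lookup tables, a constant-factor form of Theorem 1 can be derived from [6], and we do not claim that qualitative principle as new. Those lookup tables have length polynomial in the number of flows. Our contribution is to determine the description length that is needed, from both sides, while also obtaining the leading constant for long keys.

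*4) Techniques:* Lemma 3 comes from [5], [6]. The second moment calculation is of the kind used for planted models, in particular by Mossel et al. [11] for the spread lemma. Localizing a problem with a preliminary estimate is standard in asymptotic statistics [15]. Nisan's generator [12] has long been used to derandomize sketches, following Indyk [8]. Here it derandomizes the hard queries instead, against a decoder of unlimited power.

## VII. Conclusions and Further Questions

Whether sampling is the right response to unanticipated queries depends on how their description length compares with the number of classes. For tasks of fixed tolerance and sufficiently long keys, classifications of $O(md^2)$ bits leave no other summary an asymptotic advantage. With classifications of $m/(Cd^2)$ bits, another summary can be exponentially smaller.

Three questions remain open. The first is to narrow the window between $m/d^2$ and $md^2$. The second is to extend Theorem 1, whose error is additive, to exponentially small failure probabilities. The third is to decide whether a familiar statistic, such as the entropy of the class mix, has a summary much smaller than a sample when the classifications are short. Theorem 2 shows that no argument valid for all tasks can rule this out.
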